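\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,parskip}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ps}{\pi^\star}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Ccov}{C_{\mathsf{cov}}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\sm}{\mathsf{m}}
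\newcommand{\sg}{\mathsf{g}}
\newcommand{\Alg}{\textnormal{\textsc{Relay}}}
\newcommand{\Tr}{\textnormal{\textsc{Transfer}}}

\title{Online Reinforcement Learning at the Supervised Rate\\ via Convex Density Ratio Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General guarantees for online reinforcement learning multiply the statistical complexity of a function class by an exploration coefficient, such as coverability. \citet{afjsx} proved a guarantee of this form for density ratio modeling, with an inefficient algorithm that also needs a realizable value function.

We show that when the ratio class is a convex cone, both the exploration coefficient and the value function can be removed. Suppose the class contains the ratios between one comparator policy and the policies that the learner may run, and let $\fat_\alpha$ be the fat-shattering dimension of its logarithms. We give an on-policy algorithm, \Alg, with regret $\widetilde O(H^3\sqrt{A\,\fat_\alpha T}+H^2\alpha T)$ over $T$ episodes with horizon $H$ and $A$ actions. Up to factors of $H$, $A$ and logarithms, this is the classical bound for supervised learning. A lower bound for every cone shows that the dimension characterizes learnability. For linear classes, \Alg{} only solves polynomially many linear programs.

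Without convexity the problem is exponentially hard. Offline data can take its place: given unlabeled states that cover the comparator, \Alg{} learns with any finite ratio class, again without coverability or value functions.
\end{abstract}

\section{Introduction}

Supervised learning needs a number of samples proportional to the dimension of the function class. In online reinforcement learning (RL) the learner must also collect its own data, and the general theory charges for this with a second factor: the Bellman rank \citep{jiang17}, the Bellman eluder dimension \citep{jin21}, the decision-estimation coefficient \citep{foster21}, or coverability \citep{xie23}. This factor is often as large as the dimension itself, so the resulting bounds are quadratic even for tabular problems. The algorithms behind them usually search over the whole class for an optimistic hypothesis, which is intractable.

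\citet{afjsx} brought \emph{density ratio modeling}, a tool from offline RL \citep{liu18,xie20,zhan22}, into this theory. They assume a value class $\cF$ containing $Q^\star$, a class $\cW$ containing ratios of occupancy measures, and a bounded coverability coefficient $\Ccov$. Their algorithm \textsc{Glow} needs $\widetilde O(H^2\Ccov\log(|\cF||\cW|)/\varepsilon^2)$ episodes when ratios to mixtures of policies are realizable. It is not computationally efficient, and its more efficient variant needs offline transitions that cover an optimal policy. They leave open the design of efficient online algorithms based on density ratios.

In that work the ratios serve only to test value functions, and exploration is paid for separately. Yet a class of ratios describes where a good policy might go that the learner currently does not, which is the information that exploration needs. We therefore ask:
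\begin{center}
\emph{Can a density ratio class drive exploration by itself, at the statistical cost of supervised learning?}
\end{center}
There are three obstacles. The learner never observes the good policy, so it cannot estimate the relevant ratio. That ratio can be exponentially large, so averages weighted by it do not concentrate. Finally, the usual potential arguments pay for the complexity of the class again in each newly discovered region, which is the source of the product.

\paragraph{Our contributions.}
We show that the answer is yes for convex classes.
\begin{itemize}
\item \textbf{Online RL at the supervised rate.} If a convex cone realizes the ratios of a single comparator policy, \Alg{} competes with that policy using a number of episodes \emph{linear} in the dimension of the cone (Theorem~\ref{thm:main}). It needs no value class, coverability, reward model, resets or offline data. For a $d$-dimensional linear class it uses $\widetilde O(H^6Ad/\varepsilon^2)$ episodes and polynomially many linear programs. One consequence is $\widetilde O(\sqrt T)$ regret against log-linear policies for systems in fixed dimension with Gaussian noise and \emph{arbitrary} drift and rewards (Example~\ref{ex:gauss}).
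\item \textbf{A characterization.} We prove a lower bound for every cone in terms of the same dimension (Theorem~\ref{thm:lower}). Thus a cone and its rescalings support online RL if and only if the fat-shattering dimension is finite at all scales (Corollary~\ref{cor:char}). This is the condition that characterizes supervised learning \citep{alon97}.
\item \textbf{Hybrid RL without coverability.} Given offline states that cover the comparator, the same algorithm works with non-convex classes (Theorem~\ref{thm:hybrid}). The offline data need not contain actions, rewards or next states.
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:setup} states the assumption and defines the dimension. Sections~\ref{sec:online} and~\ref{sec:hybrid} treat the online and hybrid settings, and Section~\ref{sec:disc} lists limitations and open problems. Related work, examples and complete proofs are in the appendix.

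\subsection{Preliminaries}

\paragraph{Markov decision processes.}
An episodic MDP has a countable state space $\cX$, an action space $\cA$ of size $A\ge2$, a horizon $H$, an initial distribution, transition kernels $P_h(\cdot\mid x,a)$, and random rewards $r_h\in[0,1]$ drawn given $z_h=(x_h,a_h)$. A policy is a sequence of maps $\pi_h:\cX\to\Delta(\cA)$, and its value is $J(\pi)=\E^\pi[\sum_h r_h]$. We write $d^\pi_h(x,a)$ and $d^\pi_h(x)$ for its occupancy measures. The set $\Pi_+$ consists of the policies that give every action positive probability.

\paragraph{Online RL.}
In each of $T$ episodes the learner runs a policy $\pi^s$ and observes the trajectory. We measure regret against an unknown comparator policy $\ps$:
\[
\Reg=\sum_{s=1}^T\big(J(\ps)-J(\pi^s)\big).
\]
The comparator may be optimal, but it need not be. The policy of a uniformly random episode has expected suboptimality $\E[\Reg]/T$.

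\section{Problem Setup: Convex Density Ratio Classes}\label{sec:setup}

The learner's only function class is a set $\cW$ of functions $\cX\to[0,\infty)$.

\begin{assumption}[Single-policy ratio realizability, with error $\xi$]\label{ass:main}
For every $\pi\in\Pi_+$ and $h\in[H]$ there are functions $w_a\in\cW$, one for each $a\in\cA$, such that
\[
\sum_{x,a}\big|d^\pi_h(x)\,w_a(x)-d^{\ps}_h(x,a)\big|\le\xi .
\]
\end{assumption}
For $\xi=0$ this says that $x\mapsto d^{\ps}_h(x,a)/d^\pi_h(x)$ belongs to $\cW$. This is the state-action ratio of \citet{afjsx} with the known factor $1/\pi_h(a\mid x)$ removed. Only the comparator appears in the numerator, and no bound is placed on the size of the ratios.

\paragraph{Convexity.}
We call $\cW$ a \emph{convex cone} if it is closed under sums and nonnegative multiples. Examples are the nonnegative functions in a linear space, and the functions whose logarithm has a given Lipschitz constant. Any class can be replaced by the cone it generates, at the price of a larger dimension. We measure dimension on the logarithmic scale.

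\begin{definition}[Dimension]\label{def:fat}
The points $x_1,\dots,x_m$ are $\alpha$-shattered by $\cW$ if there are levels $s_1,\dots,s_m>0$ with the following property. For every $E\subseteq[m]$, some $w\in\cW$ has $w(x_i)\ge e^{\alpha}s_i$ for $i\in E$ and $w(x_i)\le e^{-\alpha}s_i$ for $i\notin E$. We write $\fat_\alpha=\fat_\alpha(\log\cW)$ for the supremum of such $m$.
\end{definition}
This is the usual fat-shattering dimension of $\{\log w:w\in\cW\}$. It depends only on the class and not on the MDP. It is at most $d$ when $\cW$ lies in a linear space of dimension $d$. It does not change if $\cW$ is multiplied by a fixed positive function.

\paragraph{Comparison to earlier assumptions.}
Our assumption and those of \citet{afjsx} are incomparable. We drop value realizability and coverability, and we use one numerator instead of all of them. In return we ask for convexity, a finite action space, and denominators ranging over $\Pi_+$. (The proofs use only the denominators of policies that are actually played.) The assumption does not bound $\Ccov$, because it says nothing about states that the comparator avoids. Convexity together with small dimension limits the number of separate places where the comparator could be. Appendix~\ref{app:examples} gives examples.

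\paragraph{Additional notation.}
We write $\langle\mu,f\rangle=\sum_z\mu(z)f(z)$ and $u_+=\max\{u,0\}$. The letter $C$ and the symbol $\lesssim$ refer to absolute constants, and $\widetilde O$ also hides logarithmic factors.

\section{Online RL with a Convex Density Ratio Class}\label{sec:online}

\subsection{Algorithm and Key Ideas}

\Alg{} (Algorithm~\ref{alg:main}) runs exponential weights at every state, with costs $c_h=(1-r_h)/H$. It works in rounds, and each round uses only fresh data from the current policy $\pi$. The update needs a function on $\cX\times\cA$ that stands in for the cost-to-go. This function cannot be accurate pointwise, since we assume nothing about values. It only has to be correct \emph{on average over the comparator's states}, both under the comparator's actions and under the learner's. By Assumption~\ref{ass:main}, these two averages are on-policy averages weighted by members of the test cone
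\begin{equation}\label{eq:tests}
\cU_h=\Big\{(x,a)\mapsto w_\circ(x)+\frac{w_a(x)}{\pi_h(a\mid x)}\ :\ w_\circ\in\cW,\ w_a\in\cW\text{ for all }a\Big\}.
\end{equation}

\paragraph{Transferring cost.}
The subroutine \Tr{} receives a test class $\cU$, a slack $\beta\in[0,1]$, labeled points $(z_i,y_i)_{i\le n}$ with $y_i\ge0$, and unlabeled points $(z_i')_{i\le n}$. It accepts a part $m_i$ of each label and moves it onto the unlabeled points, in a way that no test can detect:
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize}\quad&\sum_i m_i\quad\text{over}\quad 0\le m_i\le y_i,\quad 0\le g_i\le4,\\
\text{subject to}\quad&\Big|\sum_i u(z_i')g_i-\sum_i u(z_i)m_i\Big|\le\beta\sum_i u(z_i)\quad\text{for all }u\in\cU.
\end{aligned}
\end{equation}
The feasible set is compact and contains zero. We fix any measurable rule for choosing an optimal solution. \Tr{} draws an index $I$ uniformly from $[n]$ and returns two functions:
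\begin{itemize}
\item $\sm(z,y)\in[0,y]$ is the value of $m_I$ when \eqref{eq:lp} is solved with $(z_I,y_I)$ replaced by $(z,y)$;
\item $\sg(z)\in[0,4]$ is the value of $g_I$ when \eqref{eq:lp} is solved with $z_I'$ replaced by $z$.
\end{itemize}
Because the query point is placed in the sample, the constraints carry over to expectations however large $u$ is. The class enters only through the amount of rejected cost, which is about $\text{dimension}/n$ per point.

\paragraph{Relaying rejected cost.}
We could simply forget the rejected cost. This makes poorly explored regions look cheap, so it is a form of optimism. However, every round would then need $\text{dimension}/\varepsilon$ episodes, for a total of order $\varepsilon^{-3}$. Instead we keep $L$ levels of doubling sample size, and cost rejected at one level is offered to the next. Little cost reaches the high levels, so they can be run rarely and given a large weight.

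Formally, each layer $h$ and level $j\in\{0,\dots,L-1\}$ has its own pair $(\sm_{h,j},\sg_{h,j})$. For a trajectory, set $e_{h,-1}=c_h$ and $m_{H+1,j}=0$, and define the offered, accepted and rejected costs by
\begin{equation}\label{eq:relay}
y_{h,j}=e_{h,j-1}+(1-\kappa_j)\,m_{h+1,j},\qquad
m_{h,j}=\sm_{h,j}(z_h,y_{h,j}),\qquad
e_{h,j}=y_{h,j}-m_{h,j}.
\end{equation}
Accepted cost moves back one layer, and rejected cost moves up one level. The discount $\kappa_j=2^{j-L}$ pays for the second-order term of exponential weights.

\begin{algorithm}[ht]
\caption{\Alg}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{input:} cone $\cW$, base sample size $D\in\mathbb N$, number of levels $L\in\mathbb N$, slack $\beta\in[0,1]$.
\State Let $\eta=2^{-L-2}$, let $p_j\propto2^{-j}$ for $j=0,\dots,L-1$, and let $\pi^{(1)}$ be uniform.
\For{rounds $t=1,2,\dots$}
\State Draw a level $j_t\sim p$. Define $\cU_h$ by \eqref{eq:tests} with $\pi=\pi^{(t)}$.
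\For{$j=0,\dots,j_t$}
\For{$h=H,\dots,1$}
\State Run $\pi^{(t)}$ for $2n$ new episodes, where $n=D2^j$.
\State From the first $n$ episodes record $(z_h,y_{h,j})$, computed by \eqref{eq:relay}. From the others record $z_h$.
\State Apply \Tr{} to these data with $\cU_h$ and $\beta$ to get $(\sm_{h,j},\sg_{h,j})$.
\EndFor
\EndFor
\State Set $\pi^{(t+1)}_h(a\mid x)\propto\pi^{(t)}_h(a\mid x)\exp\big(-\eta\,\sg_{h,j_t}(x,a)/p_{j_t}\big)$ for all $h$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Main Result: Regret Bound for \textsc{Relay}}

We stop \Alg{} after $T\ge2$ episodes and take $L=\max\{1,\lceil\frac12\log_2(T/D)\rceil\}$.

\begin{theorem}[Regret bound for \Alg]\label{thm:main}
Let $\cW$ be a convex cone that satisfies Assumption~\ref{ass:main} with error $\xi$.
\begin{enumerate}
\item[(a)] Let $\alpha\in(0,1/64]$. With $\beta=64\alpha$ and $D=\lceil CA(1+\fat_\alpha)\log^2(T/\alpha)\rceil$,
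\[
\E[\Reg]\lesssim H^3\sqrt{A\,(1+\fat_\alpha)\,T}\,\log(A)\log^2(T/\alpha)+H^2(\alpha+\xi)\,T\log T .
\]
\item[(b)] Suppose $\cW$ lies in a known linear space of dimension $d\ge1$, and use this space in \eqref{eq:tests}. With $\beta=0$ and $D=\lceil3(A+1)d\log(2T+1)\rceil$,
\[
\E[\Reg]\lesssim H^3\sqrt{A\,d\,T}\,\log(A)\log^{3/2}(T)+H^2\xi\,T\log T .
\]
In this case \Alg{} solves $O(HAT^2)$ linear programs, each with at most $T$ box-constrained variables and $(A+1)d$ equations.
\end{enumerate}
\end{theorem}

The classical bound on the total excess loss of supervised learning from $T$ examples is $\widetilde O(\sqrt{\fat_\alpha T}+\alpha T)$ \citep{alon97,ab99}. Theorem~\ref{thm:main} has the same form, with no exploration coefficient. For an MDP with $S$ states, part (b) gives a sample complexity linear in $SA$, whereas the product $\Ccov\log|\cW|$ is quadratic. The dependence on $d$, $A$ and $T$ in (b) is optimal up to logarithms, since the setting includes bandits with $A$ arms and $d$ contexts \citep{ls20}. For a general cone, it suffices to check the constraints of \eqref{eq:lp} on generators, so the separation problem is linear optimization over those generators.

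The next result shows that the dimension is unavoidable for every cone. Here $\rho\cW=\{\rho w:w\in\cW\}$ denotes the rescaling of $\cW$ by a known function $\rho:\cX\to(0,\infty)$, which has the same dimension.

\begin{theorem}[Lower bound for every cone]\label{thm:lower}
For every convex cone $\cW$, every $\alpha\in(0,1]$ and every $T$, there is a function $\rho$ such that any algorithm has
\[
\E[\Reg]\ge\frac{\alpha^2}{48}\sqrt{T\min\{\fat_\alpha,T\}}
\]
on some instance with $H=1$ and $A=2$ in which $\rho\cW$ satisfies Assumption~\ref{ass:main} with $\xi=0$.
\end{theorem}

Call $\cW$ \emph{learnable} if, for all $H$ and $A$, the minimax expected regret over instances realized exactly by $\rho\cW$ is $o(T)$, uniformly in $\rho$.

\begin{corollary}[Characterization]\label{cor:char}
A convex cone is learnable if and only if $\fat_\alpha<\infty$ for every $\alpha>0$.
\end{corollary}

The hard instances in Theorem~\ref{thm:lower} are binary classification problems. So for convex cones, the only obstruction to online RL is a supervised one. This fails without convexity, as the standard tree example shows.

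\begin{proposition}[Convexity is needed]\label{prop:tree}
There is a class with $\fat_\alpha\le1$ for all $\alpha$, closed under nonnegative multiples, and a family of instances with $A=2$ that it realizes exactly, on which every algorithm has worst-case expected regret at least $T/2$ for $T\le2^{H-1}$.
\end{proposition}

\subsection{Proof Sketch}

Take $\beta=\xi=0$. Let $Y_h=\sum_j(1-\kappa_j)m_{h,j}$ be the cost that survives the backward pass down to layer $h$. Let $\Phi_h$ be its mean when the trajectory starts at $x_h\sim d^{\ps}_h$ and then follows $\pi$.

At layer $h$, exponential weights controls the sum over rounds of
\[
\sum_j\E_{x\sim d_h^{\ps}}\big[(1-\kappa_j)\,\sg_{h,j}(x,\pi)-\sg_{h,j}(x,\ps)\big],
\]
where $\sg(x,\pi)$ denotes the average over $a\sim\pi_h(\cdot\mid x)$. Realizability and the constraints in \eqref{eq:lp} let us replace $\sg_{h,j}$ by $m_{h,j}$ in expectation. The recursion \eqref{eq:relay} never creates cost, so the expression is then at least $\Phi_h-\E^{\ps}[c_h]-\Phi_{h+1}$. Summing over $h$ gives $\E^\pi[Y_1]-\E^{\ps}[\sum_hc_h]$.

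It remains to compare $\E^\pi[Y_1]$ with the true cost of $\pi$. The difference is the cost lost in the backward pass, and it is measured under $\pi$, the policy that generated the data. This is why no coverage condition or potential argument appears. By duality, the cost rejected in \eqref{eq:lp} is at most the largest discrepancy between two independent samples over a class built from $\cU_h$. Convexity is used here: it combines the violations in all regions into a single pair of test functions, so the dimension is paid once. Hence level $j$ carries $O(H2^{-j})$ cost, and the total loss is $O(H^2L2^{-L})$. A round uses only $O(HDL)$ episodes on average, and balancing $L$ gives the theorem.

\section{Hybrid RL with an Arbitrary Density Ratio Class}\label{sec:hybrid}

Suppose now that the learner can also draw independent \emph{states} from distributions $\nu_1,\dots,\nu_H$ that cover the comparator. The ratio $d^{\ps}_h/\nu_h$ is then bounded, and bounded classes can be convexified cheaply (Lemma~\ref{lem:hull}). The remaining factor $\nu_h/d^\pi_h$ can be learned by regression, because both distributions can be sampled.

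\begin{assumption}[Hybrid ratio realizability, with error $\zeta$]\label{ass:hybrid}
The learner knows $C_\star\ge1$ and a finite class $\cG$ of functions $\cX\to[0,1]$ such that, for every $h$:
\begin{enumerate}
\item[(i)] there are $g_a\in\cG$ with $\sum_{x,a}|C_\star\nu_h(x)g_a(x)-d^{\ps}_h(x,a)|\le\zeta$;
\item[(ii)] for every $\pi\in\Pi_+$, some $g\in\cG$ has $\E_{x\sim(d^\pi_h+\nu_h)/2}\big[\big(g(x)-\frac{d_h^\pi(x)}{d_h^\pi(x)+\nu_h(x)}\big)^2\big]\le\zeta$.
\end{enumerate}
\end{assumption}
Part (i) contains single-policy concentrability with coefficient $C_\star$.

\paragraph{The hybrid algorithm.}
We extend \Alg{} in two ways. First, before drawing $j_t$, it may choose a cone $\cW_h$ for each layer, using past data and extra samples. Second, it may choose sets $B_h\subseteq\cX$ on which it does not model the ratio. The functions in $\cW_h$ must vanish on $B_h$. The right-hand side defining $y_{h,j}$ in \eqref{eq:relay} is multiplied by $\I\{x_h\notin B_h\}$, and $\sg_{h,j}$ is set to zero on $B_h$.

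In each round and layer, the hybrid algorithm fits $\hat v\in\cG$ by least squares, labeling states from $d_h^{\pi^{(t)}}$ with one and states from $\nu_h$ with zero. For a small $\theta>0$ it uses
\begin{equation}\label{eq:hybrid}
B_h=\{\hat v<\theta\},\qquad
\rho=\frac{1-\hat v}{\hat v}\,\I\{\hat v\ge\theta\},\qquad
\cW_h=\rho\cdot\mathrm{cone}\Big\{g+\frac{\theta}{AC_\star}:g\in\cG\Big\}.
\end{equation}

\begin{theorem}[Hybrid RL]\label{thm:hybrid}
Let $\varepsilon\in(0,1)$. Suppose Assumption~\ref{ass:hybrid} holds with $\zeta\le1/\mathrm{poly}(C_\star,A,H,1/\varepsilon)$, for a fixed polynomial. Then the hybrid algorithm uses $\mathrm{poly}(C_\star,A,H,\log|\cG|,1/\varepsilon)$ episodes and offline states, and returns $\hat\pi$ with $\E[J(\ps)-J(\hat\pi)]\le\varepsilon$.
\end{theorem}

The hybrid algorithm of \citet{afjsx} has better exponents, allows large action spaces, and needs ratios only for greedy policies. On the other hand, it requires coverability, $Q^\star$-realizability and full offline transitions. Theorem~\ref{thm:hybrid} requires none of these three.

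\section{Discussion}\label{sec:disc}

A convex class of density ratios is enough to explore, and its supervised dimension determines the cost. Several questions remain open.

\paragraph{Sharper bounds.}
Our guarantees hold in expectation, and we have not optimized the power of $H$. For nonparametric cones our upper and lower bounds differ in their dependence on the scale $\alpha$. We do not know whether the improvements that chaining gives in supervised learning carry over.

\paragraph{Representation learning.}
Theorem~\ref{thm:main} does not handle Block MDPs with an unknown decoder, since the cone generated by all candidate decoders can have very large dimension. Theorem~\ref{thm:hybrid} allows such classes, but only with offline states. It would be valuable to know the exact price of learning the cone online.

\paragraph{Practical algorithms.}
\Alg{} re-solves \eqref{eq:lp} at each query point. A version that fits one parametric function per round would be closer to the actor-critic methods used in practice.

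\appendix

\section{Additional Related Work}

\paragraph{Density ratios.}
The closest work is \citet{afjsx}. \citet{afk} explore with weight functions under pushforward coverability, and \citet{hcj23} explore low-rank MDPs using density features. \citet{vk26} show that a ratio class alone suffices for offline policy \emph{evaluation} when the data have coverage. Hybrid RL was formalized by \citet{song23}. \citet{song24} study offline data consisting of states alone, assuming that a policy generated them.

\paragraph{Policy optimization.}
Exponential weights at each state goes back to \citet{ekm09}. \citet{liu23} first showed that a purely on-policy method can explore. In linear MDPs they need $\widetilde O(d^2/\varepsilon^4)$ episodes, or $\widetilde O(d^2/\varepsilon^3)$ with data reuse. Optimism through underestimated costs follows \citet{neu15}, and propagating the second-order term backward follows \citet{lwl21}. For tabular MDPs, $\sqrt{SAT}$ regret is now known even with adversarial costs; see \citet{lt26}, \citet{levy26}, and the resampling method of Kulkarni et al.\ discussed there. We claim no new tabular rate. Competing with a policy class without further modeling is intractable in general \citep{jia23,kls25,li26}.

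\paragraph{Techniques.}
Matching weighted averages for a class of possible shifts is the idea behind multiaccuracy and universal adaptability \citep{hkrr18,kim22}. Inserting the query point into the sample comes from conformal prediction, and \citet{gcc25} use it for linear classes of shifts. Our unlabeled sample plays the role of geometric resampling \citep{nb13}, and the random level is a form of randomized multilevel Monte Carlo \citep{rg15}. Replacing a product of two complexities by a single dimension has analogues in sparsification \citep{tal90,bg25}.

\section{Examples for \textsc{Relay}}\label{app:examples}

In the first three examples, the transitions factor as $P_h(x'\mid x,a)=q_h(x')\,k_h(x,a,x')$ with $q_h$ and $k_h$ unknown. The rewards, the function $q_h$, and the dependence of $k_h$ on $(x,a)$ are arbitrary, so no small class can realize the value functions of all such MDPs. With $f^\pi(x')=\E^\pi[k_h(x_h,a_h,x')]$ we have
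\begin{equation}\label{eq:factor}
\frac{d^{\ps}_{h+1}(x,a)}{d^\pi_{h+1}(x)}=\ps_{h+1}(a\mid x)\,\frac{f^{\ps}(x)}{f^\pi(x)} .
\end{equation}
At the first layer the ratio is $\ps_1(a\mid x)$.

\begin{example}[Cells]
Suppose $k_h$ depends on $x'$ only through a known cell $\phi(x')\in[S]$. Suppose also that $\ps_h(a\mid x)=\langle\vartheta_{h,a,\phi(x)},\psi(x)\rangle$ for known features $\psi(x)\in\R^k$. Then \eqref{eq:factor} lies in a linear space of dimension $Sk$, and the regret is $\widetilde O(H^3\sqrt{SkAT})$.
\end{example}

\begin{example}[Smooth noise]
Let $\cX\subseteq[0,1]^p$ with the sup norm. Suppose $\log k_h(x,a,\cdot)$ and $\log\ps_h(a\mid\cdot)$ are $\lambda$-Lipschitz. Then \eqref{eq:factor} lies in the convex cone $\{w\ge0:w(x)\le e^{3\lambda\|x-x'\|}w(x')\text{ for all }x,x'\}$. Any two $\alpha$-shattered points are at distance at least $2\alpha/(3\lambda)$, so $\fat_\alpha\le(1+3\lambda/(2\alpha))^p$. For fixed $p$ and $\lambda$, the regret is $\widetilde O(H^3\sqrt A\,T^{(p+1)/(p+2)})$.
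\end{example}

\begin{example}[Gaussian noise with arbitrary drift]\label{ex:gauss}
Let $\cX\subseteq[0,1]^p$ and $P_h(x'\mid x,a)\propto q_h(x')\exp\langle F_h(x,a),x'\rangle$, where $F_h$ is any function with $\|F_h\|_\infty\le\lambda$. This includes Gaussian noise of variance $1/\lambda$ around an arbitrary point of the cube, restricted to a grid. Let $\ps_h(a\mid x)\propto\exp(b_{h,a}+\langle\vartheta_{h,a},x\rangle)$ with $\|\vartheta_{h,a}\|_\infty\le\lambda$. Then \eqref{eq:factor} has the form $w=f_1f_2/(f_3f_4)$, where each $f_i$ is a positive mixture of functions $e^{\langle\vartheta,x\rangle}$ with $\|\vartheta\|_\infty\le\lambda$.

Split $[0,1]^p$ into cubes of side at most $1/(4p\lambda)$, and let $x$ lie in a cube with center $x_0$. For complex $|s|\le2$ we have $|f_i(x_0+s(x-x_0))/f_i(x_0)-1|\le e^{1/4}-1<\frac12$. Hence $s\mapsto w(x_0+s(x-x_0))/w(x_0)$ is holomorphic on that disc, with modulus in $[\frac19,9]$. By Cauchy's estimate, the Taylor polynomial of degree $k$ at $x_0$ approximates $w(x)$ with relative error at most $81\cdot2^{-k}$.

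Take $k=\lceil\log_2(81T)\rceil$. The nonnegative piecewise polynomials of degree $k$ then satisfy Assumption~\ref{ass:main} with $\xi\le1/T$ and $d\le\lceil4p\lambda\rceil^p(k+1)^p$. For fixed $p$, Theorem~\ref{thm:main}(b) gives regret $\widetilde O(H^3\sqrt{A(1+\lambda)^pT})$. This is polynomial in $\lambda$, although the ratios can be exponential in $\lambda$.
\end{example}

\begin{example}[High-dimensional shifts]
Let $\cG$ be any finite class of functions $\cX\to[1,R]$, such as a class of quantized neural networks. Suppose that on each of $S$ known cells, every ratio is an arbitrary nonnegative multiple of a member of $\cG$. Applying Lemma~\ref{lem:hull} in each cell, the generated cone has $\fat_\alpha\le32SR^2\log(2|\cG|)/\alpha^2$.
\end{example}

In all four examples, the conditions are needed only on a known set $\cX_0$ that the comparator never leaves, since we can extend the functions in $\cW$ by zero. Outside $\cX_0$ the MDP may contain, for instance, a complete binary tree. The coverability of its policies is then exponential in $H$.

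\section{Technical Tools}

For a class $\cF$ of functions into $[0,1]$, let $\fat_\epsilon(\cF)$ be the largest $m$ for which there are points $x_i$ and levels $r_i$, $i\le m$, such that every pattern of the inequalities $f(x_i)\ge r_i+\epsilon$ and $f(x_i)\le r_i-\epsilon$ is realized by some $f\in\cF$.

\begin{lemma}[\citealp{alon97}; \citealp{ab99}, Theorem~12.8]\label{lem:cover}
Let $\cF$ be a class of functions into $[0,1]$ and let $\epsilon\in(0,1)$. On any set of at most $n$ points, $\cF$ has an $\epsilon$-cover in the sup norm whose size $N$ satisfies $\log N\le C(1+\fat_{\epsilon/4}(\cF))\log^2(en/\epsilon)$.
\end{lemma}

\begin{lemma}\label{lem:clip}
For any $\rho:\cX\to(0,\infty)$ and $\epsilon\in(0,1)$, the class $\cF=\{\min\{1,\rho w\}:w\in\cW\}$ satisfies $\fat_\epsilon(\cF)\le\fat_\epsilon(\log\cW)$.
\end{lemma}
\begin{proof}
Let $\cF$ shatter the points $x_i$ at levels $r_i$, which must lie in $[\epsilon,1-\epsilon]$. The two inequalities imply $\rho(x_i)w(x_i)\ge r_i+\epsilon$ and $\rho(x_i)w(x_i)\le r_i-\epsilon$, respectively. Also $\frac{r_i-\epsilon}{r_i+\epsilon}\le\frac{1-\epsilon}{1+\epsilon}\le e^{-2\epsilon}$. So Definition~\ref{def:fat} holds with $s_i=e^{-\epsilon}(r_i+\epsilon)/\rho(x_i)$.
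\end{proof}

\begin{lemma}\label{lem:box}
Let a convex class $\cW$ $\alpha$-shatter $x_1,\dots,x_m$ at levels $s_i$, where $\alpha\le1$. For every $\sigma\in\{\pm1\}^m$ there is $w_\sigma\in\cW$ with $w_\sigma(x_i)=s_i(1+\alpha\sigma_i/2)$ for all $i$.
\end{lemma}
\begin{proof}
The target vector $b$ has $b_i\in[e^{-\alpha}s_i,e^\alpha s_i]$. So the vectors $(w(x_i)-b_i)_i$, with $w$ ranging over the $2^m$ shattering functions, meet every closed orthant. No linear functional is strictly positive on all of them. By separation, zero lies in their convex hull.
\end{proof}

\begin{lemma}[Convexifying a bounded class]\label{lem:hull}
If $\cG$ is a finite class of functions into $[1,R]$ and $\alpha\le1$, then $\mathrm{cone}(\cG)$ has $\fat_\alpha\le32R^2\log(2|\cG|)/\alpha^2$.
\end{lemma}
\begin{proof}
Take $m$ shattered points, and scale the levels so that $\min_is_i=1$. Write the function from Lemma~\ref{lem:box} as $w_\sigma=\sum_g\lambda_gg$ with $\lambda_g\ge0$. Evaluating at a point with $s_i=1$ gives $\sum_g\lambda_g\le2$. For uniformly random $\sigma$, the sub-Gaussian maximal inequality gives
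\[
\frac{\alpha m}2=\E\sum_i\sigma_i\frac{w_\sigma(x_i)}{s_i}\le2\,\E\max_{g\in\cG}\Big|\sum_i\sigma_i\frac{g(x_i)}{s_i}\Big|\le2R\sqrt{2m\log(2|\cG|)}.\qedhere
\]
\end{proof}

\section{Proofs from Section~\ref{sec:online} (Online RL)}

We first analyze \Tr, then a single round, and then the whole algorithm. We allow the cones $\cW_h$ and sets $B_h$ of Section~\ref{sec:hybrid} throughout. In the online setting, $\cW_h=\cW$ and $B_h=\emptyset$.

\subsection{Supporting Technical Results}

\begin{lemma}[Guarantee for \Tr]\label{lem:transfer}
Let $(z_i,y_i)_{i\le n}$ and $(z,y)$ be drawn from a common law on $(\cX\times\cA)\times[0,1]$, and let $(z_i')_{i\le n}$ be drawn from its first marginal, all independently.
\begin{enumerate}
\item[(a)] Every $u\in\cU$ with $\E|u(z)|<\infty$ satisfies $\big|\E[u(z)\sg(z)]-\E[u(z)\sm(z,y)]\big|\le\beta\,\E[u(z)]$.
\item[(b)] We have $\E[y-\sm(z,y)]\le3\log(M)/n$ in each of the following cases.
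\begin{enumerate}
\item[(i)] $\cU$ is a convex cone of nonnegative functions, $\beta>0$, and $M=N^2$, where $\{\min\{1,u\}:u\in\cU\}$ has a sup-norm $\beta/8$-cover of size at most $N$ on every set of at most $2n$ points.
\item[(ii)] $\cU$ is a linear space of dimension at most $k$, $\beta=0$, and $M=(2n+1)^k$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
Given $I$, replacing $z_I'$ by $z$, or $(z_I,y_I)$ by $(z,y)$, does not change the law of the data. So if $(m,g)$ is the solution of \eqref{eq:lp} on the original data, then
\[
\E[u(z)\sg(z)]=\frac1n\E\sum_iu(z_i')g_i,\qquad
\E[u(z)\sm(z,y)]=\frac1n\E\sum_iu(z_i)m_i,\qquad
\E[y-\sm(z,y)]=\frac{\E[\Gamma]}n,
\]
where $\Gamma=\sum_i(y_i-m_i)$. Part (a) now follows from the constraints. For (b) we must show that $\E[\Gamma]\le3\log M$.

\emph{Duality.} For $u,v\in\cU$ put $\psi=u-v$, and consider
\[
\sum_im_i+\sum_i\psi(z_i')g_i-\sum_i\psi(z_i)m_i+\beta\sum_i(u+v)(z_i).
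\]
Since $\cU$ is a cone, the infimum over $(u,v)$ is $\sum_im_i$ if $(m,g)$ satisfies the constraints, and $-\infty$ otherwise. The expression is affine in each of the two arguments. The pair $(m,g)$ ranges over a compact box, and $(u,v)$, restricted to the sample, ranges over a convex subset of a Euclidean space. By Sion's minimax theorem, the value of \eqref{eq:lp} is
\[
\inf_{u,v\in\cU}\ \sum_iy_i(1-\psi(z_i))_++4\sum_i\psi(z_i')_++\beta\sum_i(u+v)(z_i).
\]
For $y\in[0,1]$ we have $y-y(1-\psi)_+=y\min\{1,\psi\}\le\min\{1,\psi_+\}$. Also $\beta v\ge0$ in both cases. Therefore
\begin{equation}\label{eq:dual}
\Gamma\le\sup_{u,v\in\cU}\ \sum_i\Big(\min\{1,\psi(z_i)_+\}-\beta u(z_i)-4\psi(z_i')_+\Big).
\end{equation}

\emph{Reduction to sets.} For a set $E$, let $Z(E)=\sum_i(\I\{z_i\in E\}-2\,\I\{z_i'\in E\})$. We claim that $\Gamma\le\max_{E\in\mathcal E}Z(E)$ for a family $\mathcal E$ of at most $M$ sets that depends only on the unordered set of the $2n$ sample points.

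In case (ii), the sum in \eqref{eq:dual} is at most $\int_0^1Z(\{\psi>s\})\,ds$. Each set $\{\psi>s\}$ has the form $\{\psi'>1\}$ with $\psi'\in\cU$. These sets have VC dimension at most $k$, so Sauer's lemma proves the claim.

In case (i), define $E_s^-=\{\psi>s,\ \beta u\le s\}$ and $E_s^+=\{\psi>s/2\}$ for $s\in(0,1)$. Pointwise,
\[
\min\{1,\psi_+\}-\beta u\le\int_0^1\big(\I\{\psi>s\}-\I\{\beta u>s\}\big)\,ds\le\int_0^1\I_{E_s^-}\,ds,
\qquad
4\psi_+\ge2\int_0^1\I_{E_s^+}\,ds .
\]
It thus suffices to find, for each $s$, a set $E\in\mathcal E$ with $E_s^-\subseteq E\subseteq E_s^+$ on the sample. Fix a cover on the sample, and let $\mathcal E$ consist of the sets $\{u'-v'>3\beta/4\}$ with $u'$ and $v'$ in the cover. Put $\tilde u=\min\{1,\beta u/s\}$ and $\tilde v=\min\{1,\beta v/s\}$. Choose $u'$ and $v'$ within $\beta/8$ of these, and let $E$ be the resulting set.

On $E_s^-$ we have $v<u\le s/\beta$, so neither function is clipped and $\tilde u-\tilde v=\beta\psi/s>\beta$. Hence $E_s^-\subseteq E$. On $E$ we have $\tilde u-\tilde v>\beta/2$. Clipping is nondecreasing and $1$-Lipschitz, so $\beta\psi/s>\beta/2$ there. Hence $E\subseteq E_s^+$, which proves the claim.

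\emph{Symmetrization.} Condition on the unordered pairs $\{z_i,z_i'\}$, which fixes $\mathcal E$. For a fixed $E$, the terms of $Z(E)$ are independent. Each one equals $0$, equals $-1$, or is uniform on $\{1,-2\}$. Since $\frac12(\frac32+\frac49)<1$, we get $\E[(3/2)^{Z(E)}]\le1$. By Jensen's inequality, $\E\max_{E\in\mathcal E}Z(E)\le\log(M)/\log(3/2)\le3\log M$.
\end{proof}

Call $D$ \emph{admissible} if $D\ge3\log M$ for every call to \Tr{} that the algorithm can make. All such calls have $n\le D2^L$. In the linear case, $\cU_h$ has dimension at most $(A+1)d$, so
\begin{equation}\label{eq:Dlin}
3\log M\le3(A+1)d\log(2n+1).
\end{equation}
For a cone, note that $\min\{1,a+b\}=\min\{1,\min\{1,a\}+\min\{1,b\}\}$ for $a,b\ge0$. So a $\beta/8$-cover of the clipped test cone can be built from $\beta/16$-covers of $A+1$ classes, namely $\{\min\{1,w\}\}$ and $\{\min\{1,w/\pi_h(a\mid\cdot)\}\}$ for $a\in\cA$, with $w$ ranging over $\cW_h$. Lemmas~\ref{lem:cover} and~\ref{lem:clip} give
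\begin{equation}\label{eq:Dcone}
3\log M\le CA\big(1+\fat_{\beta/64}(\log\cW_h)\big)\log^2(en/\beta).
\end{equation}

\subsection{Main Technical Result: Bound on Cumulative Suboptimality}

Fix a round, and condition on its policy $\pi\in\Pi_+$, its cones and its sets $B_h$. Define
\begin{gather*}
\Delta=\frac{J(\ps)-J(\pi)}H,\qquad
\xi_h=\inf_{(w_a)\in\cW_h^{\cA}}\ \sum_{x\notin B_h}\sum_a\big|d^\pi_h(x)w_a(x)-d^{\ps}_h(x,a)\big|,\\
\mathrm{err}=4H^2L2^{-L}+\sum_{h=1}^H\Big(2L(\beta+5\xi_h)+d_h^\pi(B_h)\Big).
\end{gather*}
The pair $(\sm_{h,j},\sg_{h,j})$ depends only on the calls $(h',j')$ with $h'\ge h$ and $j'\le j$. For the analysis we may therefore suppose that all $L$ levels are built, independently of $j_t$.

Let $y_{h,j}$, $m_{h,j}$ and $e_{h,j}$ be given by \eqref{eq:relay} on a fresh trajectory of $\pi$. Expectations are over both this trajectory and the calls to \Tr. Put
\[
\bar g_{h,j}(z)=\E[\sg_{h,j}(z)],\quad
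\bar m_{h,j}(z)=\E[m_{h,j}\mid z_h=z],\quad
\mu^\star_h(x,a)=d^{\ps}_h(x,a),\quad
\mu^\circ_h(x,a)=d^{\ps}_h(x)\pi_h(a\mid x).
\]
Since $\pi\in\Pi_+$, both measures are supported within the support of $d^\pi_h$, where $\bar m_{h,j}$ is defined.

\begin{lemma}[One round]\label{lem:round}
If $D$ is admissible, then
\[
\sum_{h=1}^H\sum_{j=0}^{L-1}\Big((1-\kappa_j)\langle\mu^\circ_h,\bar g_{h,j}\rangle-\langle\mu^\star_h,\bar g_{h,j}\rangle\Big)\ge\Delta-\mathrm{err}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: conservation of cost.} Summing \eqref{eq:relay} over levels gives, for every $j$,
\[
\sum_{k\le j}m_{h,k}+e_{h,j}=\I\{x_h\notin B_h\}\Big(c_h+\sum_{k\le j}(1-\kappa_k)m_{h+1,k}\Big).
\]
All terms are nonnegative. By downward induction on $h$, both sides are at most $\sum_{h'\ge h}c_{h'}\le1$. In particular, every label $y_{h,j}=m_{h,j}+e_{h,j}$ lies in $[0,1]$. Let $Y_h=\sum_j(1-\kappa_j)m_{h,j}$, so that $Y_{H+1}=0$. The case $j=L-1$ reads
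\begin{equation}\label{eq:conserve}
\sum_jm_{h,j}+e_{h,L-1}=\I\{x_h\notin B_h\}\,(c_h+Y_{h+1}).
\end{equation}
Condition on all calls that precede $(h,j)$. The labeled points of call $(h,j)$ are then independent copies of $(z_h,y_{h,j})$, and its unlabeled points are independent copies of $z_h$. So Lemma~\ref{lem:transfer} applies to every call.

\emph{Step 2: little cost is lost.} Lemma~\ref{lem:transfer}(b) and admissibility give $\E[e_{h,j}]\le2^{-j}$. This also holds trivially for $j=-1$. By \eqref{eq:relay}, $m_{h,j}\le e_{h,j-1}+m_{h+1,j}$. Hence $\E[m_{h,j}]\le2H2^{-j}$, and $\kappa_j\E[m_{h,j}]\le2H2^{-L}$. By \eqref{eq:conserve} and $c_h+Y_{h+1}\le1$,
\[
c_h+Y_{h+1}-Y_h\le\I\{x_h\in B_h\}+e_{h,L-1}+\sum_j\kappa_jm_{h,j}.
\]
Taking expectations and summing over $h$,
\begin{equation}\label{eq:lost}
\E[Y_1]\ge\E^\pi\Big[\sum_hc_h\Big]-4H^2L2^{-L}-\sum_hd^\pi_h(B_h).
\end{equation}

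\emph{Step 3: change of measure.} Let $(w_a)$ achieve a finite error $\xi'$ in the definition of $\xi_h$. The functions $u^\star(x,a)=w_a(x)/\pi_h(a\mid x)$ and $u^\circ(x,a)=\sum_bw_b(x)$ belong to $\cU_h$ and vanish on $B_h$. Outside $B_h$, the measure $u^\star d^\pi_h$ is within $\xi'$ of $\mu^\star_h$ in $\ell_1$, and $u^\circ d^\pi_h$ is within $\xi'$ of $\mu^\circ_h$. In particular, each of these two weighted measures has total mass at most $1+\xi'$.

The function $\bar g_{h,j}-\bar m_{h,j}$ vanishes on $B_h$ and has absolute value at most $4$. For $\mu\in\{\mu^\star_h,\mu^\circ_h\}$, Lemma~\ref{lem:transfer}(a) therefore bounds $|\langle\mu,\bar g_{h,j}-\bar m_{h,j}\rangle|$ by $\beta(1+\xi')+4\xi'$. Taking the infimum over $(w_a)$,
\begin{equation}\label{eq:swap}
|\langle\mu,\bar g_{h,j}-\bar m_{h,j}\rangle|\le\beta+5\xi_h\qquad\text{for }\mu\in\{\mu^\star_h,\mu^\circ_h\}.
\end{equation}

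\emph{Step 4: telescoping.} Let $\Phi_h=\sum_xd^{\ps}_h(x)\,\E[Y_h\mid x_h=x]$ and $\Phi_{H+1}=0$. By definition,
\[
\sum_j(1-\kappa_j)\langle\mu^\circ_h,\bar m_{h,j}\rangle=\Phi_h.
\]
Given the calls to \Tr, $Y_{h+1}$ depends only on the part of the trajectory from layer $h+1$ onward. If $z_h\sim\mu^\star_h$, then $x_{h+1}\sim d^{\ps}_{h+1}$. So \eqref{eq:conserve} and the Markov property give
\[
\sum_j\langle\mu^\star_h,\bar m_{h,j}\rangle\le\E^{\ps}[c_h]+\Phi_{h+1}.
\]
Together with \eqref{eq:swap}, this shows that the sum in the lemma is at least
\[
\Phi_1-\E^{\ps}\Big[\sum_hc_h\Big]-2L\sum_h(\beta+5\xi_h).
\]
The two policies share the initial distribution, so $\Phi_1=\E[Y_1]$. Now apply \eqref{eq:lost}, and note that $\E^\pi[\sum_hc_h]-\E^{\ps}[\sum_hc_h]=\Delta$.
\end{proof}

We write $\Delta_t$ and $\mathrm{err}_t$ for these quantities in round $t$.

\begin{lemma}[Cumulative suboptimality]\label{lem:cum}
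Let $D$ be admissible. Let $K$ be a bounded random number of rounds such that the event $\{K\ge t\}$ is determined before round $t$. Then
\[
\E\sum_{t\le K}\Delta_t\le H2^{L+2}\log A+\E\sum_{t\le K}\mathrm{err}_t .
\]
\end{lemma}

\begin{proof}
Let $\hat g^{(t)}_h=\sg_{h,j_t}/p_{j_t}$ be the function used in the update of round $t$. Since $p_j\ge2^{-j-1}$, we have $0\le\frac\eta2\hat g^{(t)}_h\le\kappa_{j_t}$. All iterates lie in $\Pi_+$. Fix $h$ and $x$, and suppress them in the notation. From $e^{-s}\le1-s+s^2/2$ for $s\ge0$,
\[
\log\big\langle\pi^{(t)},e^{-\eta\hat g^{(t)}}\big\rangle\le-\eta(1-\kappa_{j_t})\langle\pi^{(t)},\hat g^{(t)}\rangle .
\]
The left-hand sides sum to $\log\big(\frac1A\sum_ae^{-\eta\sum_t\hat g^{(t)}(a)}\big)$, which is at least $-\log A-\eta\sum_t\langle\ps,\hat g^{(t)}\rangle$. Average over $x\sim d_h^{\ps}$ and sum over $h$. On every sample path, this gives
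\[
\sum_{t\le K}\sum_h\Big((1-\kappa_{j_t})\langle\mu^{\circ,(t)}_h,\hat g^{(t)}_h\rangle-\langle\mu^\star_h,\hat g^{(t)}_h\rangle\Big)\le\frac{H\log A}\eta ,
\]
where $\mu_h^{\circ,(t)}$ is $\mu_h^\circ$ for the policy $\pi^{(t)}$. Given everything before $j_t$ is drawn, the expectation of the $t$-th term is the sum in Lemma~\ref{lem:round}. Taking expectations proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that for every $L\ge1$, with $D$ and $\beta$ as in either part of the theorem,
\begin{equation}\label{eq:general}
\E[\Reg]\lesssim H^3L\big(D2^L\log A+2^{-L}T\big)+H^2L(\beta+\xi)\,T .
\end{equation}
A round at level $j$ uses $N_j=2HD(2^{j+1}-1)$ episodes. This is at most $N_{\max}=2HD2^L$. Since $p_j\le2^{-j}$, the mean $\bar N=\sum_jp_jN_j$ is at most $4HDL$. If $N_{\max}>T$, then \eqref{eq:general} follows from $\Reg\le HT$. Otherwise all calls have $n\le T$, so $D$ is admissible by \eqref{eq:Dlin} or \eqref{eq:Dcone}.

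Let $K\le T$ be the round that contains episode $T$, and complete this round for the analysis. Since $|\Delta_t|\le1$,
\[
\frac{\Reg}H\le\sum_{t\le K}N_{j_t}\Delta_t+N_{\max}.
\]
The level $j_t$ is independent of $\Delta_t$ and of the event $\{K\ge t\}$. Hence
\[
\E\sum_{t\le K}N_{j_t}\Delta_t=\bar N\,\E\sum_{t\le K}\Delta_t,\qquad
\bar N\,\E[K]=\E\sum_{t\le K}N_{j_t}\le T+N_{\max}\le2T.
\]
By Assumption~\ref{ass:main}, $\mathrm{err}_t\le4H^2L2^{-L}+2HL(\beta+5\xi)$. Lemma~\ref{lem:cum} now gives
\[
\frac{\E[\Reg]}H\le16H^2DL2^L\log A+2T\big(4H^2L2^{-L}+2HL(\beta+5\xi)\big)+2HD2^L,
\]
which proves \eqref{eq:general}.

If $T\le D$, then $\Reg\le HT\le H\sqrt{DT}$. Otherwise our choice of $L$ satisfies $\sqrt{T/D}\le2^L\le2\sqrt{T/D}$ and $L\lesssim\log T$. In both cases,
\[
\E[\Reg]\lesssim H^3\sqrt{DT}\log(A)\log(T)+H^2(\beta+\xi)\,T\log T .
\]
Substituting $D$ and $\beta$ gives the two regret bounds.

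In part (b), the constraints in \eqref{eq:lp} are equivalent to $(A+1)d$ linear equations. To evaluate $\pi^{(t)}_h(\cdot\mid x)$, we compute $\pi^{(2)}_h(\cdot\mid x),\pi^{(3)}_h(\cdot\mid x),\dots$ in order, solving $A$ programs for each earlier round. At most $HT$ states are visited, so this takes at most $HAT^2$ programs in total. Labeling one trajectory takes at most $HL$ further programs. \qed

\subsection{Proofs of the Lower Bounds and the Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\min\{\fat_\alpha,T\}$, and assume $m\ge1$. Take $m$ shattered points $x_i$ with levels $s_i$. Set $\rho(x_i)=1/s_i$, and $\rho=1$ elsewhere. Let $\cA=\{\pm1\}$ and $\gamma=\frac\alpha{12}\sqrt{m/T}$, and let the initial state be uniform on the $m$ points.

For $\sigma\in\{\pm1\}^m$, let the reward at $(x_i,a)$ be Bernoulli with mean $\frac12+\gamma\sigma_ia$, and let $\ps(a\mid x_i)=\frac12(1+\alpha\sigma_ia/2)$. In the notation of Lemma~\ref{lem:box}, $\ps(a\mid\cdot)=\rho\,w_{a\sigma}/2$ on these points. So Assumption~\ref{ass:main} holds for $\rho\cW$ with $\xi=0$. The comparator has value $\frac12+\alpha\gamma/2$.

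Draw $\sigma$ uniformly at random. Let $b_s(i)\in[-1,1]$ be the mean action of $\pi^s$ at $x_i$, so that $J(\pi^s)=\frac12+\frac\gamma m\sum_i\sigma_ib_s(i)$. The KL divergence between Bernoulli laws with means $\frac12\pm\gamma$ is at most $16\gamma^2$, and $x_i$ appears $T/m$ times in expectation. So flipping $\sigma_i$ changes the law of the whole history by at most $16\gamma^2T/m$ in KL divergence. By Pinsker's inequality,
\[
\E[\sigma_ib_s(i)]\le\gamma\sqrt{8T/m}\le\alpha/4 .
\]
The expected regret, averaged over $\sigma$, is therefore at least $T\alpha\gamma/4=\frac{\alpha^2}{48}\sqrt{mT}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Suppose $\fat_\alpha=\infty$ for some $\alpha$. We may take $\alpha\le1$, and Theorem~\ref{thm:lower} gives regret at least $\alpha^2T/48$ for every $T$.

Conversely, suppose the dimension is finite at all scales, and fix $\varepsilon>0$. Choose $L$ with $H^3L2^{-L}\le\varepsilon$, and then $\alpha\le1/64$ with $H^2L\alpha\le\varepsilon$. For these fixed values, $D=O(\log^2T)$. So \eqref{eq:general} gives $\E[\Reg]\le C\varepsilon T+o(T)$. This bound is uniform in $\rho$, because rescaling does not change the dimension. Since $\varepsilon$ is arbitrary, $\cW$ is learnable.
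\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Let the state be the sequence of actions taken so far, and let the class consist of all nonnegative multiples of indicators of single states. No member is positive at two points, so $\fat_\alpha\le1$. One of the $2^H$ action sequences, chosen uniformly, gives reward one at the last step, and all other rewards are zero. The comparator plays this sequence, so each of its ratios is in the class. Any learner has played this sequence by episode $s$ with probability at most $s2^{-H}\le\frac12$.
\end{proof}

\section{Proofs from Section~\ref{sec:hybrid} (Hybrid RL)}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
Let $L$ be the smallest positive integer with $4H^3L2^{-L}\le\varepsilon/4$. Set
\[
\beta=\theta=\frac{\varepsilon}{140H^2L},\qquad
K=\Big\lceil\frac{H^22^{L+3}\log A}\varepsilon\Big\rceil,\qquad
\zeta_0=\frac{\theta^4}{32A^2C_\star^2},
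\]
and assume $\zeta\le\zeta_0$. We run $K$ rounds and return a uniformly random iterate.

\emph{Regression.} Fix a round and a layer. Write $d$ for the current state occupancy, $\nu$ for $\nu_h$, and $v=d/(d+\nu)$. Fit $\hat v$ on $n_0$ fresh states, each drawn from $d$ or $\nu$ according to a fair coin. The regression function is $v$. By Assumption~\ref{ass:hybrid}(ii) and the standard bound for empirical risk minimization over a finite class, the expected squared error of $\hat v$ under $(d+\nu)/2$ is at most $\zeta+C\sqrt{\log(2|\cG|)/n_0}$. Choose $n_0$ so that the second term is at most $\zeta_0$. Then $\delta=\sum_x(d(x)+\nu(x))|\hat v(x)-v(x)|$ satisfies
\[
\E[\delta]\le2\sqrt{2\zeta_0}=\frac{\theta^2}{2AC_\star}.
\]

\emph{Error terms.} With the definitions in \eqref{eq:hybrid}, we have $d(B_h)=\sum_{x\in B_h}(d(x)+\nu(x))v(x)\le2\theta+\delta$. So $\E[d(B_h)]\le3\theta$. Outside $B_h$,
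\[
|d\rho-\nu|=(d+\nu)\,\frac{|v-\hat v|}{\hat v}\le(d+\nu)\,\frac{|v-\hat v|}\theta .
\]
Take $w_a=\rho\,(C_\star g_a+\theta/A)\in\cW_h$, with $g_a$ from Assumption~\ref{ass:hybrid}(i). Since $\sum_a(C_\star g_a+\theta/A)\le2AC_\star$, the triangle inequality gives $\xi_h\le2AC_\star\delta/\theta+\theta+\zeta$. So $\E[\xi_h]\le3\theta$.

\emph{Dimension.} The generators $g+\theta/(AC_\star)$ take values in $[\theta/(AC_\star),2]$. Multiplication by a nonnegative function does not increase the dimension. By Lemma~\ref{lem:hull},
\[
\fat_{\beta/64}(\log\cW_h)\lesssim A^2C_\star^2\theta^{-4}\log(2|\cG|).
\]
So \eqref{eq:Dcone} provides an admissible $D=\widetilde O(A^3C_\star^2\theta^{-4}\log(2|\cG|))$.

\emph{Conclusion.} We have shown that $\E[\mathrm{err}_t]\le4H^2L2^{-L}+35HL\theta$. By Lemma~\ref{lem:cum},
\[
\E[J(\ps)-J(\hat\pi)]\le\frac{H^22^{L+2}\log A}K+4H^3L2^{-L}+35H^2L\theta\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4=\varepsilon .
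\]
The algorithm uses at most $KH(n_0+2D2^L)$ episodes and offline states, which is polynomial in the stated parameters.
\end{proof}

\end{document}
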